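# The Price of Feedback in Federated Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-site linear Markov decision process of Zhou et al. (2024), one exchange of summary statistics gives the accuracy of pooled data. That guarantee assumes that treatment decisions never react to the outcomes of earlier patients, which the single-site theory does not require. We determine how far the assumption can be relaxed. Suppose that $K$ sites enroll $J$ successive cohorts, and that an outcome may influence treatment arbitrarily once one further cohort has passed. There are $d_0$ shared features and $d_1$ site-specific features, the latter balanced across cohorts. We show that the squared scale of the suboptimality bound must then be at least of order
$$Kd_1\log\Big(1+\frac{Jd_0}{Kd_1}\Big).$$
This holds for every procedure, even one that sees all patient records and knows the treatment protocol. Conversely, adding this amount, up to a logarithmic factor, to the usual scale suffices for a new one-round algorithm. For a single well-explored shared effect and $N$ patients in total, the minimax error is $\sqrt{\min\{J,Kd_1\}/N}$ up to constants. Without the delay, or without the balance, infinitely many sites may fail to identify the shared effect.

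## 1 Introduction

Hospitals that wish to learn a dynamic treatment regime from their records often have too few patients individually and cannot pool their data. Zhou et al. (2024) addressed this problem with a multi-site Markov decision process (MDP) in which some effects are shared and the others are site-specific. Their Federated Dynamic Treatment Regime algorithm (FDTR) estimates the shared effects from all sites after one round of communication. It builds on pessimistic value iteration (PEVI) for offline reinforcement learning (RL) (Jin et al., 2021).

However, the two analyses make different assumptions about data collection. PEVI lets a clinician use the outcomes of all earlier patients when treating the next one. FDTR allows arbitrary behavior policies but requires independent trajectories. It therefore excludes a care unit that raises a dose after a run of poor results.

Site heterogeneity makes this restriction matter. A poor run may reflect chance or a low site baseline. When the dose responds to the run, uncertainty about the baseline can imitate a dose effect. The imitation has the same sign at every site, so averaging over sites does not remove it. We ask how much of the benefit of federation survives for the best possible procedure.

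### 1.1 Overview of the Proposed Model and Algorithm

At site $k\in[K]$ and step $h\in[H]$, the model of Zhou et al. (2024) is
$$
\mathbb P_h^k(\cdot\mid x,a)=\langle\phi_1(x,a),\mu_h^k(\cdot)\rangle,\qquad
\mathbb E[r_h^k\mid x,a]=\langle\phi_0(x,a),\theta_h^0\rangle+\langle\phi_1(x,a),\theta_h^k\rangle, \tag{1}
$$
with known features $\phi_0\in\mathbb R^{d_0}$ and $\phi_1\in\mathbb R^{d_1}$. We keep (1) and change the sampling. Patients arrive in $J$ cohorts, and the treatment of cohort $j$ may depend on everything observed in cohorts $1,\dots,j-2$. Thus $J$ measures the length of the study in units of the feedback delay. The case $J\le2$ allows no feedback.

Write $D=Kd_1$ for the number of site-specific reward parameters at each step. Our results are expressed through
$$\Psi(p)=D\log(1+Jp/D). \tag{2}$$
This is of order $Jp$ when $Jp\le D$, and it grows logarithmically in $J$ afterwards.

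The algorithm uses the delay to construct an instrumental variable. Treatment in cohort $j+1$ cannot depend on the noise in cohort $j$, so it can be used to weight that noise. We choose weights that cancel the site effects exactly and retain a fraction of order $1/J$ of the information in every realized design. The resulting estimating equation is added to the least squares equation. Each site then runs PEVI around the common estimate.

### 1.2 Related Work

Later work on federated RL has studied collaborative coverage (Woo et al., 2024), communication complexity (Salgia and Chi, 2024), and online learning with linear features (Liang et al., 2026). Our concern is the statistical interaction between feedback and site-specific parameters, which persists with unlimited communication.

The closest lower bounds come from adaptive linear regression. Lai and Wei (1982) showed that feedback can make least squares inconsistent. Khamaru et al. (2021) and Lattimore (2023) showed that unrestricted adaptivity can inflate the squared error of one linear functional by a factor of the ambient dimension. The former bound also contains a logarithm of the sample size, and it matches the self-normalized upper bound of Abbasi-Yadkori et al. (2011). In model (1) that upper bound charges $D\log N$, whatever the delay. Lin et al. (2023) avoid the dimension factor when the nuisance covariates are i.i.d. and independent of the adaptive ones. This fails when treatment depends on the site.

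For $H=1$, model (1) is a panel regression, and the bias of least squares under feedback is that of Nickell (1981). Instruments built from the regressors go back to Anderson and Hsiao (1981) and Arellano and Bond (1991), and they can be weak (Blundell and Bond, 1998). Mikusheva et al. (2025) characterize such instruments under general exclusion patterns, including delays, and give inference that is robust to weak identification. For one shared feature and a fixed nuisance design, our instrument belongs to their class. What we add is a guarantee of its strength for every treatment path, together with a matching minimax bound. Chamberlain (2022) gave failures of identification under feedback with multidimensional heterogeneity; Bonhomme (2025) surveys the area.

Our lower bounds start from the classical fact that contagion can have the same law as heterogeneity, as in a Pólya urn (Feller, 1943; Cane, 1977). We let the treatment protocol produce the contagion, and we measure how much a delay disturbs the equivalence.

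### 1.3 Our Contributions

The first contribution is a lower bound. The guarantee of FDTR has a scale factor that depends on the number of sites only through a logarithm. Under delayed feedback, no procedure can give a guarantee of that form with a factor of smaller order than $\sqrt{\Psi(d_0)}$ (Theorem 3). The hard instances have bounded rewards, perfectly balanced site-specific features, and a known deterministic protocol.

The second contribution is a one-round algorithm that pays this price up to a logarithmic factor (Theorems 1 and 2). It needs no knowledge of the protocol and no coverage of the shared features. For fixed $J$, $d_0$ and $d_1$, it improves on the self-normalized bound by a factor of $\sqrt K$, up to logarithms. For one well-explored shared effect, our upper and lower bounds agree up to constants (Corollary 1). We know of no earlier minimax result that quantifies the effect of the feedback delay in this model or in its panel special case.

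Sections 2 and 3 give the sampling model and the algorithm. Section 4 states the results, Section 5 works out an example, and Section 6 lists the remaining gaps. All proofs are in the Supplementary Material.

## 2 Multi-site MDP Model with Delayed Feedback

We write $\|v\|_A^2=v^\top Av$, $A^+$ for the Moore–Penrose inverse, and $P_A$ for the projection onto the column space of $A$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\phi=(\phi_0^\top,\phi_1^\top)^\top$ and $d=d_0+d_1$, with $d_0,d_1\ge1$. Rewards lie in $[0,1]$, and
$$\|\phi\|\le1,\qquad \|\theta_h^0\|\le\sqrt{d_0},\qquad \|\theta_h^k\|\le\sqrt{d_1},\qquad \Big\|\int V\,d\mu_h^k\Big\|\le\sqrt{2d_1}\,\|V\|_\infty .$$
These bounds are implied by the normalization of Zhou et al. (2024); the last allows an extra factor $\sqrt2$. Maxima over actions are assumed to be attained. Let $\mathbb B_h^k$ be the Bellman operator of site $k$, let $V_h^{k,\pi}$ be the value of a Markov policy $\pi$, and let $\pi^{k,*}$ be optimal. The loss is
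$$\mathrm{SubOpt}^k(\pi;x)=V_1^{k,\pi^{k,*}}(x)-V_1^{k,\pi}(x).$$

Site $k$ holds $n_k$ trajectories, divided into $J$ cohorts of fixed sizes, and $N=\sum_kn_k$. Let $\mathcal H_j$ be generated by a random seed and by cohorts $1,\dots,j$ of all sites. For $j\le0$ it contains only the seed.

**Assumption 1 (Delayed Feedback).** The initial distribution and the behavior policy of each trajectory in cohort $j$ are $\mathcal H_{j-2}$-measurable. Given $\mathcal H_{j-1}$, the trajectories of cohort $j$ are drawn independently under these choices, each from the MDP of its site.

We call the rule that makes these choices the *protocol*. It may be unknown, may depend on the true parameters, and may use outcomes from other sites.

**Definition 1 (Balanced Cohorts).** Fix $\kappa\ge1$ and positive definite matrices $M_h^k$ in advance. Let $\Lambda_{h,j}^k$ be the sum of $\phi_1\phi_1^\top$ over step $h$ of cohort $j$ at site $k$. The balance event is
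$$\mathcal E=\{M_h^k\preceq\Lambda_{h,j}^k\preceq\kappa M_h^k\ \text{ for all }h,j,k\}.$$

This event can be checked from the data and does not involve $\phi_0$. For example, suppose that cohorts have size $q$ and that every behavior policy gives $bI\preceq\mathbb E[\phi_1\phi_1^\top]\preceq b'I$. By the matrix Chernoff bound, $\mathcal E$ holds with probability at least $1-\xi$ for $M_h^k=bqI/2$ and $\kappa=4b'/b$, once $q\ge Cb^{-1}\log(2DJH/\xi)$.

## 3 Instrumented Federated Dynamic Treatment Regimes Algorithm

Fix a site and a step, and omit their indices. Let $X_j$ and $F_j$ be the matrices whose rows are $\phi_0^\top$ and $\phi_1^\top$ in cohort $j$. Let $X$ and $F$ stack them over cohorts, and let $r$ be the vector of rewards. Set
$$A_j=\Lambda_j^+F_j^\top X_j,\qquad R_j=X_j-F_jA_j,\qquad B_j=A_j-A_1,\qquad \rho_j=1-j/J,$$
with $B_{J+1}=0$. When $\phi_1$ is an intercept, $B_j$ measures the change in average treatment since the first cohort. The instrument $W$ stacks the matrices
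$$W_j=R_j+F_j\Lambda_j^+M(\rho_{j-1}B_j-\rho_jB_{j+1}),\qquad j\in[J]. \tag{3}$$
It looks only one cohort ahead, and on $\mathcal E$ it satisfies $W^\top F=0$. The summary statistics of the site are
$$S_h^k=X^\top(I-P_F)X,\quad \mathbf s_h^k=X^\top(I-P_F)r,\quad G_h^k=W^\top X,\quad \mathbf g_h^k=W^\top r. \tag{4}$$
Their sums over sites are written $S_h,\mathbf s_h,G_h,\mathbf g_h$. With $\Phi_h^k=(X,F)$ and $S_h^{-k}=S_h-S_h^k$, define
$$\Sigma_h^k=(\Phi_h^k)^\top\Phi_h^k+I_d+\mathrm{diag}(S_h^{-k},0).$$
This is the matrix that FDTR uses in its penalty. For a confidence parameter $\xi\in(0,1)$ and a large absolute constant $c_0$, put
$$\zeta=\log(2\kappa dHN/\xi),\qquad p=d_0\zeta,\qquad \gamma=D/p,\qquad \alpha=c_0\Big\{dH\sqrt\zeta+\sqrt{\Psi(\kappa^2p)}\Big\}. \tag{5}$$

**Algorithm 1 (Instrumented FDTR).**

1. Every site broadcasts (4) for all $h\in[H]$.
2. Every site computes $\widehat\theta_h^0=(I+S_h+\gamma G_h)^+(\mathbf s_h+\gamma\mathbf g_h)$.
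3. Site $k$ sets $\widehat V_{H+1}^k=0$. For $h=H,\dots,1$, it forms the vector $Y_h^k$ of its responses $r_h+\widehat V_{h+1}^k(x_{h+1})$ and computes
$$\widehat w_h^k=(\Sigma_h^k)^{-1}\Big\{(\Phi_h^k)^\top Y_h^k+\begin{pmatrix}S_h^{-k}\widehat\theta_h^0\\0\end{pmatrix}\Big\}.$$
It lets $\widehat Q_h^k$ be $\phi^\top\widehat w_h^k-\alpha\|\phi\|_{(\Sigma_h^k)^{-1}}$ truncated to $[0,H-h+1]$. It takes $\widehat\pi_h^k$ greedy for $\widehat Q_h^k$ and sets $\widehat V_h^k=\max_a\widehat Q_h^k(\cdot,a)$.

Each site sends $O(d_0^2H)$ numbers in a single round.

## 4 Theoretical Analysis

We first state the guarantees of Algorithm 1, then the lower bound, and then the rate for well-explored data. Define the uncertainty along the optimal trajectory, with $\Sigma_h^k$ held fixed, by
$$\mathrm{Unc}^k(x)=\sum_{h=1}^H\mathbb E_{k,\pi^{k,*}}\big[\|\phi(x_h,a_h)\|_{(\Sigma_h^k)^{-1}}\mid x_1=x\big].$$
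For independent trajectories, Theorem 2 of Zhou et al. (2024) bounds the suboptimality of FDTR by $dH\cdot\mathrm{Unc}^k(x)$ times a logarithmic factor.

**Theorem 1 (Estimation of the Shared Effects).** Under Assumption 1, outside an event of probability at most $\xi/2$, the event $\mathcal E$ implies
$$\|\widehat\theta_h^0-\theta_h^0\|_{S_h}^2\le C\{p+\Psi(\kappa^2p)\}\qquad\text{for all }h\in[H].$$

**Theorem 2 (Suboptimality of Instrumented FDTR).** Under Assumption 1, outside an event of probability at most $\xi$, the event $\mathcal E$ implies
$$\mathrm{SubOpt}^k(\widehat\pi^k;x)\le2\alpha\,\mathrm{Unc}^k(x)\qquad\text{for all sites }k\text{ and states }x.$$

Since $\Psi(\kappa^2p)\le\kappa^2Jp$, the guarantee for independent data is recovered whenever $\kappa^2Jd_0\le d^2H^2$, for any number of sites. The next theorem shows that the additional term in $\alpha$ is unavoidable.

**Theorem 3 (Lower Bound).** Let $K\ge2$, $J\ge8$ and $D\ge Cd_0\log(2d_0H)$. Let every site have $n\ge Cd_1$ trajectories, where $n$ is a multiple of $Jd_1$. There are feature maps, a state $x$, a family of instances of (1), and one deterministic protocol satisfying Assumption 1, such that $\mathcal E$ holds surely with $\kappa=1$ and the following hold.

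(a) For every $h$ and every estimator $\widetilde\theta_h$, there is an instance on which, with probability at least $1/4$,
$$\|\widetilde\theta_h-\theta_h^0\|_{S_h}^2\ge c\,\Psi(d_0).$$

(b) Suppose also that $n\ge d_1\Psi(d_0)$. For every learned policy $\widetilde\pi$, there is an instance on which, with probability at least $1/4$,
$$\mathrm{SubOpt}^K(\widetilde\pi;x)\ge\frac H{32}\qquad\text{and}\qquad\mathrm{Unc}^K(x)\le\frac{CH}{\sqrt{\Psi(d_0)}}.$$

The procedures may be randomized, may use all patient-level data, and may know the protocol.

**Remark 1.** By (b), any guarantee of the form $\mathrm{SubOpt}^k\le2\alpha\,\mathrm{Unc}^k$ with confidence above $3/4$ needs $\alpha\ge c\sqrt{\Psi(d_0)}$. As $\Psi(d_0)$ grows, the nominal uncertainty tends to zero while the suboptimality stays of order $H$. The target site in this example has never varied the treatment and must rely on the other sites. A site with good coverage of its own can always fall back on PEVI.

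**Remark 2.** Under the conditions of Theorem 3, concavity of $\Psi$ gives $p+\Psi(p)\le C\zeta\Psi(d_0)$. Theorems 1 and 3(a) therefore differ by at most $C\zeta$. If $d_0\zeta\le D\le Jd_0/\zeta$, they differ only by a constant. In particular, the logarithm in (2) is necessary.

For a single well-explored shared effect, no logarithmic gap remains.

**Corollary 1 (Minimax Rate with a Well-Explored Dataset).** Let $d_0=H=1$ and $b>0$, and put $\mathcal W=\mathcal E\cap\{S_1\ge bN\}$. There is a function $\check\theta$ of the statistics (4) such that, under Assumption 1,
$$\Pr\Big(\mathcal W\cap\Big\{|\check\theta-\theta_1^0|>C_{b,\kappa}\sqrt{\frac{\min\{J,Kd_1\}\log(e/\xi)}N}\Big\}\Big)\le\xi,$$
where $C_{b,\kappa}$ depends only on $b$ and $\kappa$. Conversely, let $b\le c$, and let $K,J,d_1,n$ satisfy the conditions of Theorem 3(a). There is a known protocol satisfying Assumption 1, with $\kappa=1$, for which every estimator $\widetilde\theta$ has an instance with
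$$\Pr\Big(\mathcal W\cap\Big\{|\widetilde\theta-\theta_1^0|\ge c\sqrt{\frac{\min\{J,Kd_1\}}N}\Big\}\Big)\ge\frac14 .$$

With site intercepts only, $K$ equal sites are thus worth $\max\{1,K/J\}$ sites with independent data. Once $J\ge K$, federation does not improve the worst-case rate $n^{-1/2}$.

### 4.1 Feedback without Delay or Balance

In Corollary 1 the error tends to zero as $K\to\infty$ with $n$ fixed. This needs both the delay and the balance.

**Theorem 4 (Failure of Identification).** Let $d_0=H=1$. In each setting below there are two values of $\theta_1^0$, each with a distribution of i.i.d. site effects and a protocol, under which the data have exactly the same law for every $K$.

(a) *No delay.* Here $d_1=1$, $\phi_1$ is constant, and $n\ge8$. Each dose is a known function of all earlier outcomes at the site. The two values differ by $8^{-1/2}$, although $S_1\ge cK\log n$ with probability at least $1-e^{-cK}$.

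(b) *No balance.* Here $d_1=2$, and Assumption 1 holds with three cohorts of size $q$. The two values differ by $(8q)^{-1/2}$, although $S_1\ge cN$ with probability at least $1-e^{-cK}$.

## 5 An Example

A small example shows why FDTR itself must be changed. Take $d_0=d_1=H=1$ and $\phi=(a,1)^\top/\sqrt2$, with doses $a\in\{-1,0,1\}$. Rewards are Bernoulli$(1/2)$ at every dose, so the dose effect is zero. There are three cohorts of odd size $q$, with mean rewards $\bar r_1^k,\bar r_2^k,\bar r_3^k$ at site $k$. The first two cohorts receive dose $0$. The third receives $a_k=1$ if $\bar r_1^k<1/2$, and $a_k=-1$ otherwise.

The pooled least squares estimate of the effect of a unit dose is
$$\frac1K\sum_ka_k\Big(\bar r_3^k-\frac{\bar r_1^k+\bar r_2^k}2\Big).$$
As $K\to\infty$ it converges to $\frac12\mathbb E|\bar r_1^k-\frac12|$, which is about $(8\pi q)^{-1/2}$. FDTR has the same limit, because it differs only by a ridge penalty on the shared effect and one site effect.

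The instrument (3) instead gives $K^{-1}\sum_ka_k(\bar r_3^k-\bar r_2^k)$, which is unbiased with variance $3/(2N)$. Here the bias is ordinary regression to the mean, and the instrument removes it by discarding the cohort that triggered the decision. The weights in (3) handle the general case, where almost every cohort triggers a later decision.

## 6 Discussion

Independence in the multi-site model can be weakened to delayed feedback, at the price $\Psi(d_0)$. This does not contradict Zhou et al. (2024), whose assumptions exclude feedback. It shows that their guarantee cannot be extended to the sampling schemes that PEVI allows.

We do not claim that the term $dH\sqrt\zeta$, inherited from PEVI, or the dependence on $\kappa$ is optimal. A factor $\zeta$ separates the bounds outside the cases of Remark 2 and Corollary 1. The lower bound of Theorem 3 uses a continuous dose, and the sharp price for a fixed finite action set remains open.

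# Supplementary Material

The lemmas used below are stated in Section S6. For the upper bounds we may assume $JD\le N$, since otherwise $\mathcal E$ is empty.

## S1 Proof of Theorem 1

Fix $h$ and omit it. Let $\varepsilon^k=r^k-X^k\theta^0-F^k\theta^k$ and $\widetilde X^k=X^k-F^kA_1^k$.

**Filtration.** Let $\mathcal G_j$ be generated by $\mathcal H_{j-1}$ and the step-$h$ state–action pairs of cohorts $j$ and $j+1$. By Assumption 1, the trajectories of these two cohorts are independent given $\mathcal H_{j-1}$. Hence, given $\mathcal G_j$, the errors of cohort $j$ are independent and centered, and each lies in an interval of length one. These errors are $\mathcal G_{j+1}$-measurable, and $\mathcal G_j\subseteq\mathcal G_{j+1}$.

The cohort-$j$ rows of $W^k$, $\widetilde X^k$ and $F^k$ are $\mathcal G_j$-measurable. Revealing the errors cohort by cohort therefore makes all these rows predictable. We apply Lemma S2 twice below, with $\delta=\xi/(4H)$, and work on the intersection of the two resulting events with $\mathcal E$.

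**Error equation.** Put
$$\bar G=(G+G^\top)/2,\qquad \Omega=I+S+\gamma\bar G,\qquad \beta=\log\det\Omega+2\log(4H/\xi).$$
Lemma S1 gives $0\preceq\bar G\preceq2NI$. Also $S\preceq NI$ and $\gamma\le N$. Thus $I\preceq\Omega\preceq4N^2I$ and $\beta\le Cp$, and $I+S+\gamma G$ is invertible. Since $(W^k)^\top F^k=0$,
$$(I+S+\gamma G)(\widehat\theta^0-\theta^0)=\nu_1+\gamma\nu_2-\theta^0, \tag{S1}$$
where $\nu_1=\sum_k(X^k)^\top(I-P_{F^k})\varepsilon^k$ and $\nu_2=\sum_k(W^k)^\top\varepsilon^k$.

**The instrument term.** Apply Lemma S2 to the rows of the $W^k$, with $V_0=(2/\gamma)I$. By Lemma S1, $V_0+\sum_k(W^k)^\top W^k\preceq(2/\gamma)\Omega$. Hence, for all $v\in\mathbb R^{d_0}$,
$$\gamma|v^\top\nu_2|\le\sqrt{\gamma\beta/2}\,\|v\|_\Omega. \tag{S2}$$

**The least squares term.** Give each observation at site $k$ a vector in $\mathbb R^{d_0+D}$. Its first block is the row of $\widetilde X^k$, its $k$th site block is the row of $F^k$, and its other blocks are zero. Let $V$ be the Gram matrix of these vectors. Apply Lemma S2 with
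$$V_0=\mathrm{diag}(I,\tau JM^1,\dots,\tau JM^K),\qquad \tau=\gamma/(2\kappa J).$$
For $v\in\mathbb R^{d_0}$, let $w_k=\{(F^k)^\top F^k\}^{-1}(F^k)^\top\widetilde X^kv$ and $\bar v=(v,-w_1,\dots,-w_K)$. Then $\widetilde X^kv-F^kw_k=(I-P_{F^k})X^kv$. So $\|\bar v\|_V^2=\|v\|_S^2$, and the noise sum in direction $\bar v$ equals $v^\top\nu_1$. By balance and Lemma S1,
$$\tau\|w_k\|_{JM^k}^2\le\tau\|F^kw_k\|^2\le\tau\|\widetilde X^kv\|^2\le\gamma\,v^\top G^kv.$$
It follows that $\|\bar v\|_{V_0+V}^2\le\|v\|_\Omega^2$.

The Schur complement of the site blocks in $V_0+V$ has quadratic form $\min_w\|(v,w)\|_{V_0+V}^2$, so it is at most $\Omega$. Each site block contributes at most $(1+\kappa/\tau)^{d_1}$ to the determinant ratio. With $\chi=\kappa^2Jp/D$ we have $\kappa/\tau=2\chi$, and therefore
$$\det(V_0+V)/\det V_0\le(1+2\chi)^D\det\Omega .$$
Lemma S2 now gives, for all $v$,
$$|v^\top\nu_1|\le\tfrac12\sqrt{D\log(1+2\chi)+\beta}\;\|v\|_\Omega. \tag{S3}$$

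**Conclusion.** Take $v=\widehat\theta^0-\theta^0$ and multiply (S1) by $v^\top$. The left side becomes $\|v\|_\Omega^2$. Using (S2), (S3), $|v^\top\theta^0|\le\sqrt{d_0}\|v\|_\Omega$ and $\gamma\beta\le CD$, we get
$$\|v\|_\Omega^2\le C\{D\log(1+2\chi)+D+p\}.$$
If $\chi\ge1$, the right side is at most $C\{p+D\log(1+\chi)\}$, and $S\preceq\Omega$. If $\chi<1$, then $p\le D$ and $\|v\|_\Omega^2\le CD$. In this case Lemma S1 gives $S\preceq2\kappa J\bar G\preceq2\chi\Omega$, so
$$\|v\|_S^2\le CD\chi\le CD\log(1+\chi).$$
Since $D\log(1+\chi)=\Psi(\kappa^2p)$, a union bound over $h$ finishes the proof. ∎

## S2 Proof of Theorem 2

We follow the analysis of PEVI, with one additional error term. Let $\mathcal V_{h+1}$ be the class in Lemma S3 with truncation level $H-h$ and radius $R_0=NH+N\sqrt{d_0}+\sqrt N\alpha$. For $V\in\mathcal V_{h+1}$, let $\varepsilon_h^k(V)$ collect the residuals $r_h+V(x_{h+1})-\mathbb B_h^kV(x_h,a_h)$ at site $k$.

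For fixed $V$, these residuals are martingale differences in the order of enrollment, with range of length at most $H$. Apply Lemma S2 with $V_0=I$ to every element of an $(H/\sqrt N)$-net, for all $h$ and $k$. Because $\Psi(\kappa^2p)\le\kappa^2Np$, the logarithm of the net size is at most $Cd^2(\zeta+\log c_0)$. Passing from the net to $V$ changes the residual vector by at most $2H$ in Euclidean norm. Thus, with probability at least $1-\xi/2$, for all $h,k$ and $V\in\mathcal V_{h+1}$,
$$\|(\Phi_h^k)^\top\varepsilon_h^k(V)\|_{(\Sigma_h^k)^{-1}}\le CdH\sqrt{\zeta+\log c_0}. \tag{S4}$$
Here we used $\Sigma_h^k\succeq I+(\Phi_h^k)^\top\Phi_h^k$.

Work on $\mathcal E$, (S4), and the event of Theorem 1. Put $v_h=\widehat\theta_h^0-\theta_h^0$. For large $c_0$ we have $\|v_h\|_{S_h}\le\alpha/2$. Hence $\|\widehat w_h^k\|\le NH+\sqrt N\|\widehat\theta_h^0\|_{S_h}\le R_0$, and every $\widehat V_{h+1}^k$ belongs to $\mathcal V_{h+1}$.

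By (1), $\mathbb B_h^k\widehat V_{h+1}^k=\phi^\top w_h^k$, where $w_h^k=(\theta_h^0,\ \theta_h^k+\int\widehat V_{h+1}^k\,d\mu_h^k)$ has norm at most $H\sqrt{2d}$. The definition of $\widehat w_h^k$ gives
$$\Sigma_h^k(\widehat w_h^k-w_h^k)=(\Phi_h^k)^\top\varepsilon_h^k(\widehat V_{h+1}^k)-w_h^k+\begin{pmatrix}S_h^{-k}v_h\\0\end{pmatrix}.$$
Since $\Sigma_h^k\succeq\mathrm{diag}(S_h^{-k},0)$, the last vector has $(\Sigma_h^k)^{-1}$-norm at most $\|v_h\|_{S_h^{-k}}\le\alpha/2$. The first two terms together have norm at most $\alpha/2$ for large $c_0$. Therefore, at every state and action,
$$|\phi^\top\widehat w_h^k-\mathbb B_h^k\widehat V_{h+1}^k|\le\Gamma_h^k:=\alpha\|\phi\|_{(\Sigma_h^k)^{-1}}.$$

As $\mathbb B_h^k\widehat V_{h+1}^k\in[0,H-h+1]$, truncation yields $0\le\mathbb B_h^k\widehat V_{h+1}^k-\widehat Q_h^k\le2\Gamma_h^k$. By backward induction, the left inequality gives $\widehat V_1^k\le V_1^{k,\widehat\pi^k}$. The right inequality and greediness give $V_1^{k,\pi^{k,*}}(x)-\widehat V_1^k(x)\le2\alpha\,\mathrm{Unc}^k(x)$. ∎

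## S3 Proof of Theorem 3

Write $T=n/d_1=Jq$. For $(j-1)q<t\le jq$, set $\underline t=\max\{j-2,0\}\,q$. This is the last observation available to the protocol at time $t$, and $t-2q\le\underline t\le t-1$.

**Step 1: a scalar experiment.** A *unit* consists of two priors $\Pi_0,\Pi_1$ on $[-1,1]$ and functions $u_t=u_t(y_1,\dots,y_{\underline t})\in[-1,1]$, for $t\in[T]$. For $\omega\in\{0,1\}$, draw $\eta\sim\Pi_\omega$ and then signs $y_t\in\{-1,1\}$ with
$$\mathbb E[y_t\mid\eta,y_1,\dots,y_{t-1}]=\eta+\omega u_t .$$
The right side is required to lie in $[-1,1]$. Let $P_\omega$ be the marginal law of the signs, and let
$$\mathrm{SS}=\sum_t(u_t-\bar u)^2=\frac1T\sum_{t<t'}(u_t-u_{t'})^2,\qquad \bar u=\frac1T\sum_tu_t .$$

Put $m=\lfloor(K-1)d_1/d_0\rfloor$, so that $D/(4d_0)\le m\le D/d_0$. We claim that some unit satisfies
$$\mathrm{KL}(P_0\|P_1)\le\frac1{8m},\qquad P_\omega\{\mathrm{SS}\ge c\log(1+J/m)\}\ge c\quad(\omega=0,1). \tag{S5}$$
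If $J\ge256m$, use Lemma S4 with $t_0=64mq$. Otherwise use Lemma S5 with $\epsilon^2=c_1\min\{1,J/m\}$ for a small absolute constant $c_1$. This gives (S5) for $\omega=0$. By Pinsker's inequality, $P_0$ and $P_1$ are within $1/(4\sqrt m)$ in total variation. Since $m$ exceeds a large constant, the bound for $\omega=1$ follows.

**Step 2: the instances.** There are two states, $x_{\rm s}$ and $x_{\rm t}$. An action $(l,z)$ consists of a regimen $l\in[d_1]$ and doses $z\in[-1,1]^{d_0}$. Set
$$\phi_1=\frac{e_l}{\sqrt2},\qquad \phi_0(x_{\rm s},(l,z))=\frac z{\sqrt2\max\{1,\|z\|_1\}},\qquad \phi_0(x_{\rm t},(l,z))=\frac z{\sqrt2\,d_0}.$$
Sites $k<K$ start at $x_{\rm s}$ and always move to it. Site $K$ does the same with $x_{\rm t}$. These transitions satisfy (1), with each coordinate of $\mu_h^k$ equal to $\sqrt2$ times a point mass.

Assign $m$ pairs $(k,l)$ with $k<K$ to each coordinate $i\in[d_0]$, using no pair twice. Fix $\Delta\in(0,1]$ such that $|u_t|\le\Delta$ always. For this theorem take $\Delta=1$.

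Draw independent uniform bits $\omega_{h,i}$. Given these bits, draw independently $\eta_{h,k,l}\sim\Pi_{\omega_{h,i}}$ for each pair assigned to $i$. Set $\eta_{h,k,l}=0$ for all other pairs. The parameters are
$$\theta_{h,i}^0=\frac{\sqrt2\,\Delta}8(2\omega_{h,i}-1),\qquad \theta_{h,l}^k=\sqrt2\Big(\frac38+\frac{\eta_{h,k,l}}4\Big).$$
The norm bounds of Section 2 hold, and all mean rewards lie in $[0,3/4]$.

Suppose that the state is $x_{\rm s}$, the pair $(k,l)$ is assigned to $i$, $z=z_ie_i$, and $|\eta_{h,k,l}+\omega_{h,i}\Delta z_i|\le1$. The reward is then
$$r=\frac38+\frac y4-\frac{\Delta z_i}8,$$
where $y$ is a sign with mean $\eta_{h,k,l}+\omega_{h,i}\Delta z_i$. This reward lies in $[0,1]$ and has the mean required by (1). In all other cases the reward equals its mean.

In each cohort, the protocol gives each regimen to $q$ patients. Hence $\Lambda_{h,j}^k=(q/2)I$, and $\mathcal E$ holds with $\kappa=1$. At step $h$, the $t$th patient of a pair assigned to $i$ receives $z=(u_t/\Delta)e_i$. Here $u_t$ is computed from that pair's earlier step-$h$ signs, which can be read from the rewards and doses. All other patients receive $z=0$. This protocol satisfies Assumption 1 and does not depend on the instance.

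Given $\omega$, the data are equivalent to independent sign sequences, with $m$ sequences of law $P_{\omega_{h,i}}$ for each $(h,i)$.

**Step 3: coverage.** The matrix $S_h$ is diagonal. Its $i$th entry is $1/(2\Delta^2)$ times the sum of $\mathrm{SS}$ over the $m$ sequences of $(h,i)$. By (S5), a Chernoff bound and a union bound,
$$S_h\succeq\frac{c\,m\log(1+J/m)}{\Delta^2}I\succeq\frac{c\,\Psi(d_0)}{d_0\Delta^2}I\qquad\text{for all }h, \tag{S6}$$
except with probability $d_0He^{-cm}\le1/28$.

We have $\Sigma_h^K=\mathrm{diag}(I+S_h,(1+T/2)I)$ and $\|\phi_0(x_{\rm t},\cdot)\|^2\le1/(2d_0)$. With $\Delta=1$, (S6) thus gives
$$\mathrm{Unc}^K(x_{\rm t})\le H\sqrt{C/\Psi(d_0)+d_1/n}. \tag{S7}$$

**Step 4: testing.** We use Assouad's argument. Changing one bit of $\omega$ from $0$ to $1$ changes the law of the data by at most $1/8$ in KL divergence, and hence by at most $1/4$ in total variation. So any statistic $\widetilde z_{h,i}\in[-1,1]$ satisfies
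$$\mathbb E[1-(2\omega_{h,i}-1)\widetilde z_{h,i}]\ge3/4.$$
Let $Y$ be the average of these losses over any fixed nonempty set of indices. Then $0\le Y\le2$ and $\mathbb EY\ge3/4$, so $\Pr(Y\ge1/4)\ge2/7$. Consequently $Y\ge1/4$ and (S6) hold together with probability at least $1/4$. This probability is an average over instances, so some fixed instance attains at least $1/4$.

For (a), fix $h$, let $\widetilde z_{h,i}\in\{-1,1\}$ be the sign of $\widetilde\theta_{h,i}$, and average over $i$. If $Y\ge1/4$, at least $d_0/8$ signs are wrong. Then
$$\|\widetilde\theta_h-\theta_h^0\|^2\ge d_0\Delta^2/256, \tag{S8}$$
and (S6) gives (a).

For (b), let $\widetilde z_h$ be the mean dose vector of $\widetilde\pi_h(\cdot\mid x_{\rm t})$, and average over all $(h,i)$. Then $\mathrm{SubOpt}^K(\widetilde\pi;x_{\rm t})=HY/8$. Together with (S7) and $n\ge d_1\Psi(d_0)$, this gives (b). ∎

## S4 Proof of Corollary 1

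We use the notation of Section S1 and work on $\mathcal W$.

If $J\le D$, take $\check\theta=\mathbf g/G$, whose error is $\nu_2/G$. By Lemma S1, $G\ge\lambda:=bN/(2\kappa J)$ and $\sum_k\|W^k\|^2\le2G$. Lemma S2 with $V_0=\lambda$ gives, outside an event of probability $\xi$,
$$\frac{\nu_2^2}{G^2}\le\frac{(2G+\lambda)\{2G/\lambda+2\log(1/\xi)\}}{4G^2}\le\frac{3\kappa J\log(e/\xi)}{bN}.$$

If $J>D$, take $\check\theta=\mathbf s/S$, whose error is $\nu_1/S$. Repeat the argument for (S3) with $X^k$ in place of $\widetilde X^k$ and with $V_0=\mathrm{diag}(N,JM^1,\dots,JM^K)$. The determinant ratio is at most $2(1+\kappa)^D$. For $v=1$,
$$\|\bar v\|_{V_0+V}^2\le S+N+\sum_k\|P_{F^k}X^k\|^2\le2N.$$
Hence, outside an event of probability $\xi$,
$$\frac{\nu_1^2}{S^2}\le\frac{D\log(1+\kappa)+2\log(2/\xi)}{2b^2N}.$$

For the lower bound, use Lemma S5 for all $J$, with $\epsilon^2=c_1\min\{1,J/m\}$. Build the instances of Section S3 with $\Delta=4\epsilon/\sqrt T$. Step 3 now gives $S\ge cm\epsilon^2/\Delta^2\ge cN$ with probability at least $27/28$. Step 4 and (S8) give an error of at least $\Delta/16$, jointly with this event, with probability at least $1/4$. Finally,
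$$\Delta^2\ge c\min\{1,J/D\}\,d_1/n=c\min\{J,D\}/N.\qquad∎$$

## S5 Proof of Theorem 4

Use the instances of Section S3 with every site in state $x_{\rm s}$. At each site, assign regimen 1 to the single shared coordinate. The two values of $\theta_1^0$ differ by $\Delta/\sqrt8$.

(a) Apply Lemma S4 with $\underline t=t-1$, $q=1$, $t_0=2$ and $T=n$, and take $\Delta=1$. Then $P_0=P_1$. Each site independently contributes at least $c\log n$ to $S_1$ with probability at least $c$. A Chernoff bound finishes the proof.

(b) Let $\Delta=q^{-1/2}$, and let $\eta$ be uniform on $\{\pm\Delta/2\}$ for both values of $\omega$. Cohorts 1 and 2 receive dose zero, with regimens 1 and 2 respectively. The protocol draws $\eta'$ from the posterior of $\eta$ given cohort 1, conditionally independently of $\eta$. Cohort 3 receives regimen 1 and dose $u/\Delta$, where $u=\eta-\eta'$ if $\omega=0$ and $u=\eta'-\eta$ if $\omega=1$.

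The signs of cohort 3 then have mean $\eta$ if $\omega=0$, and mean $\eta'$ if $\omega=1$. Exchanging $\eta$ and $\eta'$ preserves their joint law with cohort 1 and turns one case into the other. The data therefore have the same law.

A site contributes $q/4$ to $S_1$ when $\eta\ne\eta'$. The two laws of cohort 1 given $\eta$ have KL divergence at most $q\Delta^2/(1-\Delta^2/4)\le4/3$. Their total variation distance is thus at most $\sqrt{2/3}$. If $\varpi$ is the posterior probability that $\eta>0$, then
$$\Pr(\eta\ne\eta')=\mathbb E[2\varpi(1-\varpi)]\ge\mathbb E\min\{\varpi,1-\varpi\}\ge\tfrac12\big(1-\sqrt{2/3}\big).$$
A Chernoff bound gives the claim on $S_1$. ∎

## S6 Technical Lemmas

**Lemma S1 (Strength of the Instrument).** Fix a site and a step, and let $G=W^\top X$ and $\widetilde X=X-FA_1$. On $\mathcal E$ we have $W^\top F=0$ and, for every $v\in\mathbb R^{d_0}$,
$$\|Wv\|^2\le2v^\top Gv\le4\|Xv\|^2,\qquad \|(I-P_F)Xv\|^2\le\|\widetilde Xv\|^2\le2\kappa J\,v^\top Gv .$$

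*Proof.* Put $U_j=\rho_{j-1}B_j-\rho_jB_{j+1}$. Since $B_1=0$ and $\rho_J=0$, the sum $\sum_jU_j$ telescopes to zero. Since $F_j^\top R_j=0$, we have $W_j^\top F_j=U_j^\top M$, and so $W^\top F=0$. In the same way,
$$G=\sum_jR_j^\top R_j+\sum_jU_j^\top MA_j=\sum_jR_j^\top R_j+\sum_jU_j^\top MB_j .$$
Let $b_j=M^{1/2}B_jv$. Substituting $-2\langle b_j,b_{j+1}\rangle=\|b_j-b_{j+1}\|^2-\|b_j\|^2-\|b_{j+1}\|^2$ gives
$$v^\top Gv=\sum_j\|R_jv\|^2+\frac12\sum_j\Big\{\frac1J\|b_j\|^2+\rho_j\|b_j-b_{j+1}\|^2\Big\}. \tag{S9}$$

Because $\Lambda_j\succeq M$,
$$\|W_jv\|^2\le\|R_jv\|^2+\big\|J^{-1}b_j+\rho_j(b_j-b_{j+1})\big\|^2 .$$
The two weights sum to $\rho_{j-1}\le1$. By Cauchy–Schwarz, the last term is at most the expression in braces in (S9). This proves $\|Wv\|^2\le2v^\top Gv$. Combining it with $v^\top Gv\le\|Wv\|\|Xv\|$ gives $v^\top Gv\le2\|Xv\|^2$.

Finally, $(I-P_F)X=(I-P_F)\widetilde X$, and the $j$th block of $\widetilde X$ is $R_j+F_jB_j$. Since $\Lambda_j\preceq\kappa M$, (S9) gives
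$$\|\widetilde Xv\|^2\le\sum_j\big(\|R_jv\|^2+\kappa\|b_j\|^2\big)\le2\kappa J\,v^\top Gv.\qquad∎$$

**Lemma S2 (Self-Normalized Concentration; Abbasi-Yadkori et al., 2011, Theorem 1).** Let $f_t$ be a finite sequence of predictable vectors. Let $\varepsilon_t$ be martingale differences, each conditionally supported in an interval of length $L$. Let $V_0\succ0$ be deterministic and $V=\sum_tf_tf_t^\top$. With probability at least $1-\delta$, for all $v$,
$$\Big(v^\top\sum_tf_t\varepsilon_t\Big)^2\le\frac{L^2}4\Big\{\log\frac{\det(V_0+V)}{\det V_0}+2\log\frac1\delta\Big\}\|v\|_{V_0+V}^2 .$$

**Lemma S3 (Covering Number; Jin et al., 2020, Lemma D.6, in the form used by Jin et al., 2021).** Consider the functions $x\mapsto\max_a\{\phi^\top w-\alpha\|\phi\|_{\Sigma^{-1}}\}$ truncated to a fixed interval $[0,H']$, where $\|w\|\le R_0$ and $\Sigma\succeq I_d$. This class has an $\epsilon$-net in the supremum norm whose log-cardinality is at most
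$$d\log(1+4R_0/\epsilon)+d^2\log(1+8\sqrt d\,\alpha^2/\epsilon^2).$$

The last two lemmas construct units in the sense of Section S3. They use only $\max\{0,t-2q\}\le\underline t\le t-1$. Both use the fact that the KL divergence from a sign with mean $a$ to a sign with mean $a'$ is at most the $\chi^2$ divergence $(a-a')^2/(1-a'^2)$.

**Lemma S4 (Delayed Pólya Unit).** Let $2q\le t_0\le T/4$. There is a unit with
$$\mathrm{KL}(P_0\|P_1)\le8q/t_0,\qquad P_0\{\mathrm{SS}\ge c\log(1+T/t_0)\}\ge c .$$
If $\underline t=t-1$ for all $t$, then $P_0=P_1$.

*Proof.* Under $\Pi_0$, let $(1+\eta)/2$ be Beta$(t_0/2,t_0/2)$. Let $\Pi_1$ be the point mass at zero. Under $P_0$, the posterior mean of $\eta$ after $t$ signs is
$$\widehat\eta_t=(y_1+\dots+y_t)/(t+t_0).$$
Set $u_t=\widehat\eta_{\underline t}$. Given the earlier signs, $y_t$ has mean $\widehat\eta_{t-1}$ under $P_0$ and mean $\widehat\eta_{\underline t}$ under $P_1$.

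For $s\le t$, the beta-binomial variance formula gives
$$\mathbb E_0[(\widehat\eta_t-\widehat\eta_s)^2\mid y_1,\dots,y_s]=\frac{(1-\widehat\eta_s^2)(t-s)}{(t+t_0)(s+t_0+1)}. \tag{S10}$$
Since $\underline t+t_0\ge(t+t_0)/2$, the chain rule yields
$$\mathrm{KL}(P_0\|P_1)\le\sum_{t=1}^T\frac{t-1-\underline t}{(t-1+t_0)(\underline t+t_0+1)}\le\sum_{t\ge1}\frac{8q}{(t+t_0)^2}\le\frac{8q}{t_0}.$$
The first sum vanishes when $\underline t=t-1$.

For $t\le T/4$ and $t'>3T/4$ we have $\underline{t'}-\underline t\ge T/4$. Also $\mathbb E_0\widehat\eta_s^2\le\mathbb E_0\eta^2=1/(t_0+1)\le1/2$. By (S10),
$$\mathbb E_0(u_t-u_{t'})^2\ge\frac1{16(t+t_0)}.$$
Summing over these pairs gives $\mathbb E_0\mathrm{SS}\ge c\log(1+T/t_0)$.

For the second moment, write
$$\widehat\eta_s-\eta=\frac{\sum_{i\le s}(y_i-\eta)-t_0\eta}{s+t_0}.$$
The sum has $L^4$ norm at most $C\sqrt s$, and $\mathbb E_0\eta^4=3/\{(t_0+1)(t_0+3)\}$. Hence $\|\widehat\eta_s-\eta\|_{L^4}^2\le C/(s+t_0)$. As $\mathrm{SS}\le\sum_t(u_t-\eta)^2$, Minkowski's inequality gives $\|\mathrm{SS}\|_{L^2}\le C\log(1+T/t_0)$. The Paley–Zygmund inequality completes the proof. ∎

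**Lemma S5 (Two-Point Unit).** Let $J\ge8$, $T=Jq\ge C$ and $0<\epsilon\le1/4$. There is a unit with
$$0\le u_t\le4\epsilon/\sqrt T,\qquad \mathrm{KL}(P_0\|P_1)\le C\epsilon^2/J,\qquad P_0\{\mathrm{SS}\ge c\epsilon^2\}\ge c .$$

*Proof.* Let $\sigma=T^{-1/2}\le1/20$. Both priors are supported on $\{\pm\sigma\}$. The odds of $+\sigma$ are $1$ under $\Pi_0$ and $e^{-2\epsilon}$ under $\Pi_1$. Put
$$f_y(u)=\frac12\log\frac{1+y(u+\sigma)}{1+y(u-\sigma)},\qquad L_t=\sum_{i\le t}f_{y_i}(0)=\operatorname{artanh}(\sigma)\sum_{i\le t}y_i .$$
Starting from $Z_0=\epsilon$, define recursively
$$\delta_t=\sigma\{\tanh L_t-\tanh(L_t-Z_t)\},\qquad u_t=\delta_{\underline t},\qquad Z_t=Z_{t-1}+f_{y_t}(0)-f_{y_t}(u_t).$$
By Bayes' rule, the posterior mean of $\eta$ is $\sigma\tanh L_t$ under $P_0$ and $\sigma\tanh(L_t-Z_t)$ under $P_1$. Thus $u_t$ is the most recent available gap between the two posterior means. The two conditional means of $y_t$ differ by $\delta_{t-1}-\delta_{\underline t}$.

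*Boundedness.* We always have $|u_t|\le2\sigma\le1/10$. On this range,
$$-f_y'(u)=\frac\sigma{(1+yu)^2-\sigma^2}\in(0,5\sigma/4].$$
By induction, $0\le u_t\le\sigma Z_{t-1}$ and $Z_{t-1}\le Z_t\le\{1+5/(4T)\}Z_{t-1}$. Therefore
$$\epsilon\le Z_t\le4\epsilon\le1,\qquad 0\le u_t\le4\epsilon\sigma,\qquad |Z_t-Z_s|\le5\epsilon|t-s|/T .$$

*Divergence.* The function $\tanh L-\tanh(L-Z)$ has partial derivatives bounded in absolute value by $|Z|$ in $L$ and by $1$ in $Z$. For $0\le t-s\le2q$,
$$\mathbb E_0(L_t-L_s)^2\le C\sigma^2(q+q^2\sigma^2)\le C/J .$$
Hence $\mathbb E_0(\delta_{t-1}-\delta_{\underline t})^2\le C\sigma^2\epsilon^2/J$. All conditional means of the signs are at most $3\sigma$ in absolute value. The chain rule thus gives $\mathrm{KL}(P_0\|P_1)\le CT\sigma^2\epsilon^2/J=C\epsilon^2/J$.

*Variation.* Let $t\le T/4$ and $t'>3T/4$. Put $s=\underline t\le T/4$ and $s'=\underline{t'}\ge T/2$. Under $P_0$, given $\eta$, the signs are i.i.d. We have $\mathbb E_0[L_s^2\mid\eta]\le1/3$, so $|L_s|\le1$ with conditional probability at least $2/3$.

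Given $\eta$, the increment $L_{s'}-L_s$ is independent of $L_s$. Its mean is at least $-2$ and its variance is at least $1/5$. By the Berry–Esseen theorem, it exceeds $6$ with probability at least $c$ once $T\ge C$. When both events occur,
$$u_t\ge\sigma\epsilon\operatorname{sech}^2(2)\ge0.07\,\sigma\epsilon,\qquad u_{t'}\le4\sigma\epsilon\operatorname{sech}^2(4)\le0.01\,\sigma\epsilon .$$
Summing over these pairs gives $\mathbb E_0\mathrm{SS}\ge c\epsilon^2$. Since $\mathrm{SS}\le16\epsilon^2$ always, the last claim follows. ∎
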